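# Detecting non-normal components with fewer observations than variables: The price of an unknown covariance matrix

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Effective rank; independent component analysis; minimax testing; multivariate normality; white noise; whitening.

*MSC 2020:* Primary 62H15; secondary 62C20, 62H25.

*Abstract:* Lindsay & Yao (2012) observed that standardization erases the structure of a sample whose size $n$ is small relative to its dimension $d$. They asked how principal components and non-normality interact in unstandardized data. We answer this question for independent component models whose sources have excess kurtosis of one sign and of size at least $\kappa$. We find the number of observations needed to detect non-normality as a function of the covariance spectrum, up to constant factors and an additive term of order $\log d$. A single test attains it for all spectra. When nothing is assumed about the mixing matrix, the number is of exact order $(d/\kappa)^{2/3}$. Below the threshold, the whole data matrix can be close in total variation to one drawn from normal sources.

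## 1. INTRODUCTION

Let $X=\theta+AZ$ be a $d$-dimensional random vector whose sources $Z_1,\dots,Z_d$ are independent, with mean zero and variance one. The nonsingular mixing matrix $A$ is unknown, and so is the covariance matrix $\Sigma=AA^{\mathrm T}$. A search for interesting projections of $X$ can succeed only if the sample carries some evidence that $X$ is not normal. The purpose of this paper is to find the sample size at which that evidence first appears.

Our motivation comes from the white noise analysis of Hui & Lindsay (2010) and Lindsay & Yao (2012), which standardizes the data and then examines a Fisher information matrix. The second paper closes with a difficulty: standardization turns $d+1$ observations into a regular simplex, whatever their distribution. More generally, for $n\le d+1$ all samples in general position are affinely equivalent, so no affine invariant statistic can tell them apart. The authors discussed standardizing with $\hat\Sigma+h^2I$ instead, and called for a theory relating principal components to white noise in this range.

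The simplex suggests that one needs either $n>d$ or an assumption on $\Sigma$. We show that neither is needed. For sources with a fixed nonzero excess kurtosis, a multiple of $d^{2/3}$ observations suffices for every mixing matrix, and this order cannot be improved. Favourable spectra require less. Lower the $n$ largest eigenvalues of $\Sigma$ to the level of the $n$th, and let $r_n$ be the effective rank of the result. The detection threshold for kurtosis $\kappa$ is then described by

$$\kappa\,\sqrt n\;r_n\asymp d .$$

Tests based on multivariate kurtosis go back to Mardia (1970). In high dimensions, Chen & Xia (2023) test normality using regularized covariance estimates. The closest work is Bing & Latremouille (2025), whose test uses the unstandardized radii and is consistent against leptokurtic alternatives under effective rank and signal strength conditions. Liu, Wang, & Lopes (2026) treat the independent component model as the null hypothesis, and Auddy & Yuan (2023) show that estimating $A$ takes at least order $d$ observations. Bubeck & Ganguly (2018) prove a total variation limit theorem for isotropic Gram matrices with the diagonal removed, when $d$ is much larger than $n^3$. We know of no earlier test with guaranteed power over all mixing matrices when $n=o(d)$, and of no matching lower bound.

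Section 2 states the main result. Section 3 constructs the test and Section 4 proves the lower bound. Section 5 discusses what remains open.

## 2. CLIPPED RANK

### 2.1. The Testing Problem

We observe $n$ independent copies of $X$. Fix $\alpha\in(0,1/4)$ and $\mu_8\ge105$, and assume throughout that $\mathrm EZ_j^8\le\mu_8$. Write $\gamma_j=\mathrm EZ_j^3$ and $\kappa_j=\mathrm EZ_j^4-3$. For $d^{-1/2}\le\kappa\le1$ we test

$$H_0:\ Z\text{ is standard normal},\qquad H_1(\kappa):\ \min_j\kappa_j\ge\kappa\ \text{ or }\ \max_j\kappa_j\le-\kappa .$$

The sources may be skewed or discrete, and their laws may differ. The *minimax sample size* is the least $n$ for which some test has both error probabilities at most $\alpha$, uniformly over the models considered.

Positive constants $c$ and $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $\mu_8$ unless stated otherwise. We assume $d\ge C$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm.

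Two standard facts will be used repeatedly. First, if $B$ is symmetric and $Z'$ is an independent copy of $Z$, then

$$\operatorname{var}(Z^{\mathrm T}BZ)=2|B|^2+\sum_j\kappa_jB_{jj}^2,\qquad \mathrm E(Z^{\mathrm T}BZ-\operatorname{tr}B)^4+\mathrm E(Z^{\mathrm T}BZ')^4\lesssim|B|^4. \tag{1}$$

See Bai & Silverstein (2010, Lemma B.26) for the moment bound.

Second, let $y_1,\dots,y_k\in\mathbb R^m$ be independent, with $\mathrm Ey_iy_i^{\mathrm T}=I$ and $\mathrm E(a^{\mathrm T}y_i)^4\lesssim|a|^4$. If $k\ge Cm$, then

$$\Pr\Big(\sum_iy_iy_i^{\mathrm T}\ge ckI\Big)\ge1-e^{-ck}. \tag{2}$$

This is the small-ball bound of Koltchinskii & Mendelson (2015). It follows from the Paley–Zygmund inequality and the Vapnik–Chervonenkis inequality for the sets $\{|a^{\mathrm T}y|\ge1/2\}$, so the $y_i$ need not be identically distributed.

### 2.2. The Detection Threshold

**Definition 2.1.** *For $\lambda_1\ge\dots\ge\lambda_d>0$ and $1\le m\le d$, the clipped rank and the detection threshold are*

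$$r_m(\lambda)=\frac{\{\sum_j\min(\lambda_j,\lambda_m)\}^2}{\sum_j\min(\lambda_j,\lambda_m)^2},\qquad N(\lambda,\kappa)=\min\{m:\ \kappa\sqrt m\,r_m(\lambda)\ge d\}.$$

*The class $\mathcal S(\lambda)$ consists of the positive definite $\Sigma$ whose ordered eigenvalues satisfy $\lambda_{2j}/144\le\lambda_j(\Sigma)\le\lambda_j$ for all $j$, where $\lambda_j=0$ for $j>d$.*

Thus $\mathcal S(\lambda)$ fixes the leading half of the scree plot up to a bounded displacement on logarithmic axes, and leaves the eigenvectors free. We write $r_m(\Sigma)$ for the clipped rank of the spectrum of $\Sigma$.

**Proposition 2.1.**

(a) *The clipped rank is nondecreasing in $m$, and $m\le r_m\le d$. Hence $N(\lambda,\kappa)\le\lceil(d/\kappa)^{2/3}\rceil\le d$.*

(b) *If $\Sigma\in\mathcal S(\lambda)$ and $m\ge2$, then $r_m(\Sigma)\ge c\,r_m(\lambda)$.*

*Proof.* Put $T(x)=\sum_j\min(\lambda_j,x)$ and $S(x)=\sum_j\min(\lambda_j,x)^2$, so that $S(x)\le xT(x)$. On an interval where exactly $k$ eigenvalues exceed $x$, the derivative of $\log(T^2/S)$ is $2k/T-2kx/S\le0$. This proves monotonicity. Also $r_m\ge T(\lambda_m)/\lambda_m\ge m$, and $r_m\le d$ by Cauchy–Schwarz.

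For (b), clip the spectrum of $\Sigma$ at $x=\lambda_m\ge\lambda_m(\Sigma)$. The sum of squares is at most $S(x)$. The sum is at least $\{T(x)-x\}/288\ge T(x)/576$. Lowering the clipping level to $\lambda_m(\Sigma)$ can only increase the ratio. ■

Our main result is the following.

**Theorem 2.2.**

(a) *For $n\ge C$ there is a test, depending only on $n,d,\alpha$ and $\mu_8$, that has level $\alpha$ for all $\theta$ and $A$. For every $\lambda$ and $\kappa$ with $n\ge CN(\lambda,\kappa)$, it has power at least $1-\alpha$ against every model in $H_1(\kappa)$ with $\Sigma\in\mathcal S(\lambda)$.*

(b) *Suppose that $N(\lambda,\kappa)\ge C\log d$ and $n\le cN(\lambda,\kappa)$. For any test, the maximal error probabilities under $H_0$ and $H_1(\kappa)$, taken over $\Sigma\in\mathcal S(\lambda)$, sum to at least $1-\alpha$. This holds even if $\theta=0$ and the alternative is restricted to one suitable, known source law.*

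The minimax sample size over $\mathcal S(\lambda)$ therefore lies between $cN-C\log d$ and $CN$. For unrestricted $A$ there is no logarithmic gap, and we can also allow a white noise subspace.

**Corollary 2.3.** *Let $A$ range over all nonsingular matrices. Suppose that under the alternative $q$ sources are normal, where $0\le q\le d/2$, and the others satisfy the condition in $H_1(\kappa)$. Then the minimax sample size is of exact order*

$$q+(d/\kappa)^{2/3}.$$

**Example 2.1.** Fix $\kappa$ and $\beta$, and let $\lambda_j=j^{-\beta}$. Summing in Definition 2.1 gives the following orders, with constants that may depend on $\kappa$ and $\beta$.

| Decay | Clipped rank $r_m$ | Minimax sample size |
|---|---|---|
| $0\le\beta<1/2$ | $d$ | $1$ |
| $\beta=1/2$ | $d/\log(ed/m)$ | $(\log d)^2$ |
| $1/2<\beta<1$ | $d^{2-2\beta}m^{2\beta-1}$ | $d^{(4\beta-2)/(4\beta-1)}$ |
| $\beta=1$ | $m\log^2(ed/m)$ | $d^{2/3}(\log d)^{-4/3}$ |
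| $\beta>1$ | $m$ | $d^{2/3}$ |

The worst case is thus reached by ordinary polynomial decay.

## 3. PARTIAL WHITENING

In this section we prove Theorem 2.2(a). We first replace disjoint pairs of observations by $(X-X')/\sqrt2$. This removes $\theta$, preserves $A$, halves each $\kappa_j$ and leaves the eighth moments bounded by $16\mu_8$. We then form three subsamples of equal, even size. In this section only, $n$ denotes that size.

For a symmetric matrix $M$, put $B=A^{\mathrm T}MA$ and

$$\rho(M)=\operatorname{tr}B/|B|,$$

with $\rho(0)=0$. Under $H_1(\kappa)$, Cauchy–Schwarz gives

$$\Big|\sum_j\kappa_jB_{jj}^2\Big|\ge\frac{\kappa\,\rho(M)^2}{2d}\,|B|^2. \tag{3}$$

By (1), the left side is the amount by which the variance of $X^{\mathrm T}MX$ departs from its normal theory value. Lopes, Blandino, & Aue (2019) used the same variance identity to estimate kurtosis. Perfect whitening, $M=\Sigma^{-1}$, gives $\rho^2=d$. We will obtain $\rho^2\gtrsim r_m(\Sigma)$ from the data, where $m=\min(\lfloor c_0n\rfloor,d)$ and $c_0\le1/4$ is small enough for (2) to apply.

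### 3.1. Step 1: Candidate Matrices

Let $\mathbf X=\mathbf ZA^{\mathrm T}$ be the $n\times d$ matrix of the first subsample. The first candidate, $M_0$, is the generalized inverse of the sample second moment matrix of the first $m$ coordinates, padded with zeros.

For the others, let $K=\mathbf X\mathbf X^{\mathrm T}$ and let $\ell$ be its $(n/2)$th largest eigenvalue. Define

$$Q_\tau=\{(K-\ell I)_++\tau I\}^{-1},\qquad M_\tau=I-\mathbf X^{\mathrm T}Q_\tau\mathbf X,\qquad\tau>0,$$

where the subscript $+$ denotes the positive part of a symmetric matrix.

With $\ell$ replaced by zero, $M_\tau$ would be a multiple of a ridge inverse. Subtracting $\ell$ acts as a negative ridge, and $M_\tau$ can be indefinite. Related corrections occur in principal component analysis (Yata & Aoshima, 2012) and in regression (Kobak, Lomond, & Sanchez, 2020). The clipped rank is itself a relative of the tail effective rank of Bartlett et al. (2020).

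**Proposition 3.1.** *With probability at least $1-\alpha/3$, $\sup_{\tau\ge0}\rho(M_\tau)\ge c\,r_m(\Sigma)^{1/2}$.*

*Proof.* We use (2) and Markov's inequality finitely many times, with constants chosen so that the total failure probability is at most $\alpha/3$.

For $M_0$ we have $B=U^{\mathrm T}\hat C^{-1}U$. Here the rows of $U$ are an orthonormal basis for the span of the first $m$ rows of $A$, and $\hat C$ is the sample second moment matrix of $UZ$. By (2), and since $\mathrm E\hat C=I$,

$$|B|^2\lesssim m,\qquad\operatorname{tr}B\ge m^2/\operatorname{tr}\hat C\gtrsim m. \tag{4}$$

This settles the case $r_m(\Sigma)\le Lm$, where $L\ge4$ is a constant chosen below.

Suppose then that $r_m=r_m(\Sigma)>Lm$, so that $m<d$ and $m\asymp n$. Write $\Gamma=A^{\mathrm T}A=V\Lambda V^{\mathrm T}+\Gamma_2$, where the first term contains the $m$ leading eigenvalues. Put

$$T_2=\operatorname{tr}\Gamma_2,\qquad S=m\lambda_m(\Sigma)^2+|\Gamma_2|^2,\qquad\tau=\sqrt{nS}.$$

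Since $\{m\lambda_m(\Sigma)+T_2\}^2=r_mS\ge4m^2\lambda_m(\Sigma)^2$, we have $T_2^2\ge r_mS/4$. Set

$$Y=\mathbf ZV,\qquad H=Y\Lambda Y^{\mathrm T},\qquad P=\mathbf Z\Gamma_2,\qquad R=\mathbf Z\Gamma_2\mathbf Z^{\mathrm T}-T_2I,$$

so that $K=H+T_2I+R$.

Let $\|\cdot\|_4$ be the Schatten 4-norm. By (1), the diagonal part of $R$ has expected fourth power of this norm $O(nS^2)$. For the off-diagonal part, expand the trace of its fourth power. A term with four distinct indices has expectation $\operatorname{tr}\Gamma_2^4\le S^2/m$. The other $O(n^3)$ terms have expectation $O(S^2)$, by (1) and Hölder's inequality. Hence $\mathrm E\|R\|_4^4\lesssim n^3S^2$. Similarly,

$$\mathrm E\|P\|_4^4\le n\,\mathrm E|\Gamma_2Z|^4+n^2\operatorname{tr}\Gamma_2^4\lesssim nS^2.$$

Writing $Y^\dagger=(Y^{\mathrm T}Y)^{-1}Y^{\mathrm T}$ and using (2), we may therefore assume that

$$\|R\|_4\lesssim n^{1/4}\tau,\qquad\|P\|_4\lesssim n^{1/4}\sqrt S,\qquad\|Y^\dagger\|\lesssim n^{-1/2}. \tag{5}$$

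The matrix $H$ is nonnegative definite with rank at most $n/4$. By Weyl's inequalities, $\ell-T_2$ lies between the $(n/2)$th and $(n/2-m)$th largest eigenvalues of $R$. Thus $|\ell-T_2|\lesssim n^{-1/4}\|R\|_4\lesssim\tau$. Weyl's inequalities also bound the 4-norm of the negative part of $K-\ell I$ by $\|R+(T_2-\ell)I\|_4$. With $Q=Q_\tau$, it follows that

$$Q^{-1}=H+\Delta,\qquad\|\Delta\|_4\lesssim n^{1/4}\tau.$$

Put $J=Y^\dagger\Delta$. Then $\|J\|_4\lesssim n^{1/4}\sqrt S$ and $\Lambda Y^{\mathrm T}=Y^\dagger Q^{-1}-J$. For $B=A^{\mathrm T}M_\tau A=\Gamma-\Gamma\mathbf Z^{\mathrm T}Q\mathbf Z\Gamma$, substitution gives

$$B-\Gamma_2=VB_1V^{\mathrm T}-VB_2-B_2^{\mathrm T}V^{\mathrm T}-P^{\mathrm T}QP,$$

where

$$B_1=\Lambda-\Lambda Y^{\mathrm T}QY\Lambda=Y^\dagger J^{\mathrm T}-JQJ^{\mathrm T},\qquad B_2=\Lambda Y^{\mathrm T}QP=Y^\dagger P-JQP.$$

The leading eigenvalues, which may be arbitrarily large, have cancelled.

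Now use (5), $\|Q\|\le1/\tau$ and $|FG|\le\|F\|_4\|G\|_4$. Each term has Euclidean norm $O(\sqrt S)$, so $|B|\lesssim\sqrt S$. Since $B-\Gamma_2$ has rank at most $m+n$, we also have $|\operatorname{tr}B-T_2|\lesssim\sqrt{nS}$. This is at most $T_2/2$ when $L$ is large, because $T_2^2\ge LmS/4$. Therefore $\rho(M_\tau)\gtrsim T_2/\sqrt S\gtrsim\sqrt{r_m}$. ■

**Remark 3.1.** An ordinary ridge cannot achieve this. Take $\lambda_j(\Sigma)=j^{-\beta}$ with $1/2<\beta<1$, and $n=o(d^{1-\beta})$. Then $|K-(\operatorname{tr}\Sigma)I|=O_p(n)=o_p(\operatorname{tr}\Sigma)$. For $M=I-\mathbf X^{\mathrm T}(K+\tau I)^{-1}\mathbf X$ we have $0\le B\le\Gamma$. The leading eigenvector $v$ of $\Gamma$ satisfies $v^{\mathrm T}Bv\ge1-|\mathbf Zv|^2\|K^{-1}\|=1-o_p(1)$, uniformly in $\tau$. So every ridge has $\rho^2=O_p(d^{2-2\beta})$, which falls short of Proposition 3.1 by the factor $n^{2\beta-1}$.

### 3.2. Step 2: Selection

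Cut the second subsample into groups of $g$ pairs $(x,x')$, where $g$ is a large constant. Within each group, let $a(M)$ and $v(M)$ be the averages of $x^{\mathrm T}Mx$ and $(x^{\mathrm T}Mx')^2$. Let $\hat\rho(M)$ be the median over groups of $a/\sqrt v$, read as zero when $v=0$.

Choose a candidate $\hat M$ whose $\hat\rho$ is at least half of $\sup_{\tau\ge0}\hat\rho(M_\tau)$. If this supremum is not positive and finite, take $\hat M=M_0$.

**Proposition 3.2.** *With probability at least $1-2\alpha/3$, $\rho(\hat M)\ge c\,r_m(\Sigma)^{1/2}$.*

*Proof.* Condition on the first subsample. Call a group *good for $M$* if

$$(a-\operatorname{tr}B)^2\le|B|^2\qquad\text{and}\qquad|B|^2/4\le v\le4|B|^2.$$

By (1) and Chebyshev's inequality, this has probability at least $0.9$ for each $M$ when $g$ is large.

For $M=M_\tau$, clearing denominators turns these conditions into three polynomial inequalities in $\tau$ of degree at most $2n$. Any $O(n)$ groups therefore show only $O(n^2)$ patterns of goodness as $\tau$ varies. By the Vapnik–Chervonenkis inequality, for $n\ge C$ there is probability at least $1-\alpha/3$ that every candidate has a strict majority of good groups.

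On that event, $\hat\rho\ge(\rho-1)/2$ whenever $\rho\ge1$, and $\rho\ge\hat\rho/2-1$ whenever $\hat\rho>0$. Thus $\rho(\hat M)\ge\{\sup_\tau\rho(M_\tau)-1\}/8-1$ if the supremum exceeds one. Proposition 3.1 completes the proof, since $r_m\ge m$ is large. ■

### 3.3. Step 3: The Kurtosis Contrast

Split the third subsample into pairs $(x,x')$. Let $\bar v$ be the average of $(x^{\mathrm T}\hat Mx')^2$, and let $\bar h$ be the average of

$$h=\tfrac12(x^{\mathrm T}\hat Mx-x'^{\mathrm T}\hat Mx')^2-2(x^{\mathrm T}\hat Mx')^2.$$

We reject normality when $\sqrt n\,|\bar h|>C_0\bar v$.

*Proof of Theorem 2.2(a).* Condition on $\hat M$. By (1), $\mathrm Eh=\sum_j\kappa_jB_{jj}^2$ and $\operatorname{var}h\lesssim|B|^4$. By Chebyshev's inequality, for a suitable constant $C_0$ there is probability at least $1-\alpha/3$ that

$$\sqrt n\,|\bar h-\mathrm Eh|\le C_0|B|^2/2\qquad\text{and}\qquad|B|^2/2\le\bar v\le2|B|^2.$$

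Under $H_0$ we have $\mathrm Eh=0$, so the test accepts on this event.

Under $H_1(\kappa)$ with $n\ge CN$, we have $m\ge\max(N,2)$. By (3) and Propositions 2.1 and 3.2, with probability at least $1-2\alpha/3$,

$$\frac{\sqrt n\,|\mathrm Eh|}{|B|^2}\gtrsim\frac{\kappa\sqrt n\,r_N(\lambda)}{d}\ge\sqrt{n/N}.$$

The left side exceeds $3C_0$ when $n/N$ is large, and then the test rejects on the event above. ■

## 4. THE LIMIT OF DETECTION

### 4.1. A Random Mixing Matrix

Given $\lambda$, put $a_j=\lambda_{\min(2^{\lceil\log_2j\rceil},\,d)}$. This sequence is constant on dyadic blocks, and $\lambda_{2j}\le a_j\le\lambda_j$. Let $G$ be a $d\times d$ standard normal matrix, and let $V$ be an independent, uniformly distributed orthogonal matrix. Define

$$A=(9d)^{-1/2}\,V\operatorname{diag}(a_j)^{1/2}\,G^{\mathrm T}. \tag{6}$$

With probability at least $1-2e^{-cd}$, we have $\|G\|\le3\sqrt d$ and the first $\lfloor d/2\rfloor$ columns of $G$ have least singular value at least $\sqrt d/4$. On this event the Courant–Fischer formula gives $AA^{\mathrm T}\in\mathcal S(\lambda)$.

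Let $P_Z$ be the law of the $n\times d$ data matrix when $\theta=0$ and $A$ is drawn once from (6). Let $P_0$ be the corresponding law for normal sources.

**Theorem 4.1.** *Put $\bar\kappa=d^{-1}\sum_j|\kappa_j|$ and $\bar\gamma=d^{-1}\sum_j\gamma_j^2$. For any sources as in Section 2.1 and any integer $m$ with $Cn\le m\le d$,*

$$\operatorname{TV}(P_Z,P_0)\lesssim\frac{\bar\kappa\sqrt n\,r_m(\lambda)}{d}+\frac{\bar\gamma\,n\,r_m(\lambda)^{3/2}}{d^2}+\sqrt{\frac nd}+de^{-cm}.$$

Following Lindeberg's method, we replace the sources by normal ones, one at a time. Each replacement is masked by Wishart fluctuations, which come from the eigenvalue blocks that are too large to be learned from $n$ observations. Steps 1 and 2 supply the tools for measuring this effect, and Step 3 combines them.

### 4.2. Step 1: One Source

Let $z\in\mathbb R^n$ hold $n$ independent copies of $Z_j$, and let $g\in\mathbb R^n$ be standard normal. Given $C_1\ge1$, put $\eta=1/(8C_1)$ and

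$$\mathcal T_0=\{x:\max_ix_i^4\le\eta d/40\},\qquad\mathcal T=\Big\{x\in\mathcal T_0:\sum_ix_i^4\le\eta d\Big\}.$$

Let $\sigma$ be the law of $z$ minus the law of $g$, restricted to $\mathcal T$. Constants in this step may depend on $C_1$.

**Proposition 4.2.** *If $n\le cd$ and $0<s\le C_1/d$, then $\Pr(z\notin\mathcal T)+\Pr(g\notin\mathcal T)\lesssim n/d^2$ and*

$$\iint e^{s(x^{\mathrm T}y)^2/2}\,\sigma(\mathrm dx)\,\sigma(\mathrm dy)\lesssim\kappa_j^2ns^2+\gamma_j^4n^2s^3+n/d^3. \tag{7}$$

*Proof.* For either vector, Markov's inequality gives $\Pr(\mathcal T_0^c)\lesssim n/d^2$. Bennett's inequality, applied to the truncated fourth powers with deviation $\eta d/2$, gives $\Pr(\mathcal T_0\setminus\mathcal T)\le(Cn/d^2)^{20}\lesssim d^{-20}$.

Let $t=\sqrt s\,v$, where $v$ is standard normal. For independent $x$ and $y$, each distributed as $z$ or as $g$, put $I_{xy}(t)=\mathrm E[e^{tx^{\mathrm T}y};\,x,y\in\mathcal T]$. The left side of (7) equals $\mathrm E_v(I_{zz}-2I_{zg}+I_{gg})$.

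Apply the inequality $e^{\zeta-\zeta^2}\le1+\zeta+\zeta^2$ to each $\zeta_i=tx_iy_i$. On $\mathcal T\times\mathcal T$ we have $\sum\zeta_i^2\le t^2\eta d$, so

$$I_{xy}\le e^{t^2(n+\eta d)}\le e^{v^2/4}.$$

The range $|v|>4\sqrt{\log d}$ therefore contributes $O(d^{-4})$. We now restrict $v$ to the complementary range.

Let $\phi_{xy}(t)=\mathrm E[e^{tx_1y_1};\,\max(x_1^4,y_1^4)\le\eta d/40]$. This truncation changes an $l$th moment by $O(d^{(l-8)/4})$ for $l\le8$, and it ensures $|tx_1y_1|\le|v|$. Taylor's theorem gives $\phi_{xy}=\phi_0+\epsilon_{xy}$, where $\phi_0=1+t^2/2$ and

$$|\epsilon_{xy}|\lesssim(\gamma_j^2s^{3/2}+d^{-2})e^{2|v|}.$$

In particular $n|\epsilon_{xy}|\lesssim1$, and the same holds at $2t$. By Cauchy–Schwarz,

$$|I_{xy}-\phi_{xy}^n|\lesssim d^{-10}\phi_{xy}(2t)^{n/2}\lesssim d^{-10}e^{v^2/4}.$$

Moreover $\phi_0^n\le e^{v^2/4}$ and

$$\phi_{xy}^n=\phi_0^n+n\phi_0^{n-1}\epsilon_{xy}+O(n^2\epsilon_{xy}^2\phi_0^n).$$

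In the second difference the first term cancels, and the last contributes $O(\gamma_j^4n^2s^3+n^2/d^4)$. For the middle term, let $\delta_l$ be the difference between the truncated $l$th moments of $z_1$ and $g_1$. Then

$$\epsilon_{zz}-2\epsilon_{zg}+\epsilon_{gg}=\sum_{l=0}^5\frac{t^l\delta_l^2}{l!}+O(s^3e^{2|v|}).$$

The odd powers vanish on averaging over $v$, because $\phi_0$ is even. Since $\delta_0^2\lesssim d^{-4}$, $\delta_2^2\lesssim d^{-3}$ and $\delta_4^2\lesssim\kappa_j^2+d^{-2}$, the middle term contributes $O(\kappa_j^2ns^2+n/d^3)$. ■

### 4.3. Step 2: Wishart Likelihood Ratios

Let $\mathcal D$ be the set of complex symmetric $n\times n$ matrices with $\|\Xi\|<1$. For $k>2n$, let $\nu_k$ be the probability measure on $\mathcal D$ with density proportional to $\det(I-\Xi\bar\Xi)^{k/2-n-1}$.

We use a classical theorem (Hua, 1963; Faraut & Korányi, 1990): the holomorphic functions in $L^2(\nu_k)$ form a Hilbert space with reproducing kernel $\det(I-\Xi\bar T)^{-k/2}$. The next proposition is a statistical form of the associated Laplace transform isometry.

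Let $S_0,\dots,S_J$ be independent $n\times n$ Wishart matrices with identity scale and $k_0,\dots,k_J>2n$ degrees of freedom. Let $\Xi_b\sim\nu_{k_b}$ be independent.

**Proposition 4.3.** *For each bounded holomorphic $F$ on $\mathcal D^{J+1}$ there is a function $f$ with $\mathrm E|f(S)|^2=\mathrm E|F(\Xi)|^2$ such that, for all nonnegative definite $\Theta_b$,*

$$\mathrm E\big[f(S)e^{-\sum_b\operatorname{tr}(\Theta_bS_b)/2}\big]=F(T_0,\dots,T_J)\,\mathrm Ee^{-\sum_b\operatorname{tr}(\Theta_bS_b)/2},\qquad T_b=\Theta_b(I+\Theta_b)^{-1}.$$

*Proof.* By taking tensor products, it suffices to treat one block. For real $T\in\mathcal D$, let $L_T$ be the likelihood ratio of the Wishart law with scale $I-T$ to that with scale $I$. A Gaussian integral gives

$$\mathrm E\,L_TL_{T'}=\det(I-TT')^{-k/2}.$$

The map sending the reproducing kernel at $T$ to $L_T$ thus preserves inner products. These kernels span a dense subspace, because a holomorphic function that vanishes at all real points of $\mathcal D$ is zero. So the map extends to an isometry, and the image $f$ of $F$ satisfies $\mathrm E\,fL_T=F(T)$. For $T=\Theta(I+\Theta)^{-1}$ we have $L_T=e^{-\operatorname{tr}(\Theta S)/2}/\mathrm Ee^{-\operatorname{tr}(\Theta S)/2}$, which gives the formula. ■

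To bound $\mathrm E|F|^2$ we use the contraction theorem of Caffarelli (2000). It concerns a density $e^{-U}$ on a convex set, with $\nabla^2U\ge aI$. It states that the quadratic optimal transport map from the standard normal law to this density is $a^{-1/2}$-Lipschitz.

Write $\mathrm E'$ for expectation conditional on $\|\Xi_b\|<1/2$ for every $b$.

**Proposition 4.4.** *Suppose that every $k_b\ge Cn$.*

(a) $\Pr(\|\Xi_b\|\ge1/2)\le e^{-ck_b}$.

(b) *Let $M(\Xi)=\sum_bM_b(\Xi_b)$, where each $M_b$ is a holomorphic $n\times n$ matrix function on $\mathcal D$ that vanishes at zero and is $L_b$-Lipschitz for $|\cdot|$ on $\{\|\Xi_b\|\le1/2\}$. Put $v=\sum_bL_b^2/k_b$. For every compactly supported finite signed measure $\pi$ on $\mathbb R^n$,*

$$\mathrm E'\Big|\int e^{-u^{\mathrm T}M(\Xi)u/2}\,\pi(\mathrm du)\Big|^2\le2\sum_{l\ge0}\frac{(Cv)^l}{l!}\Big|\int u^{\otimes2l}\,\pi(\mathrm du)\Big|^2. \tag{8}$$

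*Proof.* The Hermitian matrix $\begin{pmatrix}I&\Xi\\\bar\Xi&I\end{pmatrix}$ is positive definite, has norm at most 2, and has determinant $\det(I-\Xi\bar\Xi)$. The second derivative of its negative log determinant, as $\Xi$ moves in direction $H$, is therefore at least $|H|^2/2$. Thus $\nu_k$ satisfies Caffarelli's condition with $a=k/8$, and so does its restriction to the convex set $\{\|\Xi\|<1/2\}$.

For complex unit vectors $x$ and $y$, the function $\operatorname{Re}(x^{\mathrm T}\Xi y)$ is centred and 1-Lipschitz. It exceeds $1/4$ with probability at most $e^{-k/256}$. A union bound over two $1/4$-nets, each of size at most $9^{2n}$, proves (a).

For (b), write the conditioned matrices as $\Xi=\Phi(\zeta)$, where $\zeta$ is standard normal and $\Phi$ applies the optimal map in each block. Then $M\circ\Phi$ is $\sqrt{8v}$-Lipschitz. Both laws are invariant under multiplication by $e^{i\varphi}$, so uniqueness of the optimal map gives $\Phi(e^{i\varphi}\zeta)=e^{i\varphi}\Phi(\zeta)$.

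Let $\Delta$ be a real symmetric tensor of order $2l$, and put $p(\zeta)=\langle\Delta,M(\Phi(\zeta))^{\otimes l}\rangle$, with the bilinear pairing. Since $M$ is holomorphic and vanishes at zero, the function $\varphi\mapsto p(e^{i\varphi}\zeta)$ contains only frequencies $l$ and higher. A polynomial in $(\zeta,\bar\zeta)$ of degree below $l$ contains none of these. Hence $p$ is orthogonal to all such polynomials, and its Hermite expansion gives

$$\mathrm E|p|^2\le l^{-1}\,\mathrm E|\nabla p|^2.$$

Let $\Delta_{ij}$ be $\Delta$ with its first two indices fixed. The chain rule gives

$$|\nabla p|^2\le16v\,l^2\sum_{i,j}\big|\langle\Delta_{ij},M^{\otimes(l-1)}\rangle\big|^2.$$

By induction on $l$,

$$\mathrm E'|\langle\Delta,M^{\otimes l}\rangle|^2\le(16v)^l\,l!\,|\Delta|^2.$$

Now expand the exponential in (8), and apply this bound with $\Delta=\int u^{\otimes2l}\,\mathrm d\pi$. The triangle inequality, followed by Cauchy–Schwarz with weights $2^{-l}$, completes the proof. ■

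### 4.4. Step 3: Sharing the Perturbation Among Blocks

*Proof of Theorem 4.1.* We may decrease $m$ to a power of two, losing at most a factor of two. Put $r=\max\{r_m(\lambda),\sqrt d\}\le d$.

*The blocks.* Suppose first that $r\le d/4$, and let $p$ be the power of two in $[2r,4r)$. Partition $\{1,\dots,p\}$ into

$$I_0=(0,m/2],\qquad I_b=(2^{b-2}m,\,2^{b-1}m]\quad(1\le b\le J).$$

The block sizes satisfy $k_b\ge m/2$. For $b\ge1$, the sequence $a_l$ takes the constant value $\beta_b=\lambda_{2^{b-1}m}$ on $I_b$.

Let $T$ and $S$ be the sum and the sum of squares of the numbers $\min(\lambda_l,\lambda_m)$. Since $\lambda_p\le T/p$, we have $\sum_{l>p}\lambda_l^2\le T^2/p\le S/2$. Consequently

$$S/2\le m\beta_1^2+\sum_{b\ge2}k_b\beta_{b-1}^2\le4S',\qquad\text{where }S'=\sum_{b\ge1}k_b\beta_b^2. \tag{9}$$

Give block $b\ge1$ the weight $\omega_b=k_b\beta_b^2/S'$. These weights sum to one.

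If $r>d/4$, use instead the single block $I_0=\{1,\dots,d\}$, with $J=0$ and $p=d$. The sums below over $b\ge1$ or $l>p$ are then empty.

*One replacement.* Compare two models that agree in every source except the $j$th, which is normal in the second model. Let $z_1,\dots,z_d\in\mathbb R^n$ be the columns of $\mathbf Z$. Put $W=\sum_{i\ne j}z_iz_i^{\mathrm T}$, and let $w$ be row $j$ of $G$. Outside an event of probability $O(d^{-2})$,

$$W\ge cdI,\qquad\sum_{l\le p}w_l^4\le4p,\qquad\sum_{l>p}a_lw_l^2\le2T. \tag{10}$$

The first bound is (2). The others follow from Rosenthal's inequality, because $p\ge\sqrt d$ and $a_l\le T/p$ for $l>p$.

Given $W$, $w$ and $z_j$, the columns $y_l$ of $W^{-1/2}\mathbf ZG$ are independent $N(w_lu,I)$ vectors, where $u=W^{-1/2}z_j$. Define

$$K_0=\sum_{l\in I_0}y_ly_l^{\mathrm T},\qquad K_1=\sum_{l\notin I_0}a_ly_ly_l^{\mathrm T}.$$

Because $V$ is uniform, the data can be generated from their Gram matrix, which is $W^{1/2}(\sum_la_ly_ly_l^{\mathrm T})W^{1/2}/(9d)$. We may also apply an independent uniform rotation to the columns of $G$ in $I_0$ without changing the law of $G$. After this rotation, the corresponding $y_l$ can be generated from $K_0$. Thus the data arise from $(W,K_0,K_1)$ by the same Markov kernel in both models. It suffices to compare the laws of $(K_0,K_1)$ for fixed $W$ and $w$ satisfying (10).

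*The Laplace transform.* For $0<x\le1$, let $\psi_x(\Xi)=x\Xi\{I-(1-x)\Xi\}^{-1}$. This function is holomorphic near the closure of $\mathcal D$, and it is $4x$-Lipschitz on $\{\|\Xi\|\le1/2\}$. It maps $\Theta(I+\Theta)^{-1}$ to $x\Theta(I+x\Theta)^{-1}$. Its scalar version has real part at least $-x$ on the unit disc. Von Neumann's inequality therefore gives $\operatorname{Re}\,u^{\mathrm T}\psi_x(\Xi)u\ge-x|u|^2$ for real $u$.

Define

$$M_b(\Xi_b)=\sum_{l\in I_b}w_l^2\,\Xi_b+\omega_b\sum_{l>p}w_l^2\,\psi_{a_l/\beta_b}(\Xi_b),\qquad t_b=\sum_{l\in I_b}w_l^2+\frac{\omega_b}{\beta_b}\sum_{l>p}a_lw_l^2,$$

omitting the second terms when $b=0$. Then $M_b$ is $4t_b$-Lipschitz on $\{\|\Xi_b\|\le1/2\}$, and

$$\operatorname{Re}\,u^{\mathrm T}M_bu\ge-t_b|u|^2\quad\text{on }\mathcal D. \tag{11}$$

Our choice of weights, together with (9) and (10), gives

$$\sum_b\frac{t_b^2}{k_b}\le2\sum_{l\le p}w_l^4+\frac2{S'}\Big(\sum_{l>p}a_lw_l^2\Big)^2\lesssim r, \tag{12}$$

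where the second term is absent if $J=0$. This is the point at which the clipped rank enters.

For $y\sim N(w_lu,I)$ we have

$$\mathrm Ee^{-y^{\mathrm T}\Theta y/2}=\det(I+\Theta)^{-1/2}\exp\{-w_l^2u^{\mathrm T}\Theta(I+\Theta)^{-1}u/2\}.$$

Hence, given $u$, the transform $\mathrm Ee^{-\operatorname{tr}(\Theta_0K_0+\Theta K_1)/2}$ equals its value at $u=0$ multiplied by $e^{-u^{\mathrm T}M(T_0,\dots,T_J)u/2}$. Here $M=\sum_bM_b$, and the $T_b$ are as in Proposition 4.3 with $\Theta_b=\beta_b\Theta$ for $b\ge1$.

Let $\pi$ be the image under $x\mapsto W^{-1/2}x$ of the measure $\sigma$ of Step 1. Put

$$F(\Xi)=\int e^{-u^{\mathrm T}M(\Xi)u/2}\,\pi(\mathrm du),$$

and take $f$ from Proposition 4.3. When $u=0$, the matrices $S_b=\sum_{l\in I_b}y_ly_l^{\mathrm T}$ are independent Wishart matrices. Weight the law of $(y_1,\dots,y_d)$ at $u=0$ by $f(S)$, and push it forward to $(K_0,K_1)$.

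The resulting measure has the same Laplace transform as the difference of our two laws, each restricted to $z_j\in\mathcal T$. The two measures are therefore equal, and their total variation norm is at most $\mathrm E|f|$. By Proposition 4.2, the distance between the two laws of $(K_0,K_1)$ is at most

$$(\mathrm E|F(\Xi)|^2)^{1/2}+Cn/d^2. \tag{13}$$

*The norm of $F$.* Apply (8), using (12) and $\|W^{-1}\|\lesssim1/d$. With $s=C_1r/d^2$ we obtain

$$\mathrm E'|F|^2\le2\sum_{l\ge0}\frac{(s/2)^l}{l!}\Big|\int x^{\otimes2l}\,\mathrm d\sigma\Big|^2=2\iint e^{s(x^{\mathrm T}y)^2/2}\,\sigma(\mathrm dx)\,\sigma(\mathrm dy).$$

The constant $C_1\ge1$ does not depend on the truncation, so we may use it in Step 1. Then (7) bounds the right side.

It remains to treat the event that $\|\Xi_b\|\ge1/2$ for some $b$. On $\mathcal T$ we have $|x|^4\le nd$, so on the support of $\pi$,

$$r|u|^4\lesssim n,\qquad t_b|u|^2\lesssim\sqrt{k_bn}.$$

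Split the event according to the set of offending blocks. For these blocks use (11) and Proposition 4.4(a). For the others use (8) with a point mass at $u$. The contribution to $\mathrm E|F|^2$ is at most

$$Ce^{Cn}\Big\{\prod_b\big(1+e^{C\sqrt{k_bn}-ck_b}\big)-1\Big\}\lesssim e^{-c'm},$$

since the $k_b$ are at least $m/2$ and grow geometrically, and $m/n$ is large.

By (7) and (13), replacing source $j$ changes the law of the data by at most a constant times

$$\frac{|\kappa_j|\sqrt n\,r}{d^2}+\frac{\gamma_j^2\,n\,r^{3/2}}{d^3}+\frac{\sqrt n}{d^{3/2}}+e^{-cm}.$$

If $r=\sqrt d$, the third term absorbs the first two, so we may write $r_m(\lambda)$ for $r$. Summing over $j$ proves the theorem. ■

### 4.5. Consequences for Testing

*Proof of Theorem 2.2(b).* Let each source be uniform on $[-\sqrt3,\sqrt3]$ with probability $5\kappa/6$, and standard normal otherwise. Then $\gamma_j=0$, $\kappa_j=-\kappa$ and $\mathrm EZ_j^8\le105$.

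Take $m=N-1$, so that $\kappa\,r_m(\lambda)<d/\sqrt m$. Since $N\le d$, Theorem 4.1 gives

$$\operatorname{TV}(P_Z,P_0)\lesssim\sqrt{n/N}+de^{-cN}.$$

This is at most $\alpha/2$ under the stated conditions. Conditioning (6) on $\Sigma\in\mathcal S(\lambda)$ changes each law by at most $2e^{-cd}$. For any test, the two average error probabilities under the conditioned prior thus sum to at least $1-\alpha$. The same is then true of the maximal error probabilities. ■

*Proof of Corollary 2.3.* For the upper bound, use Section 3.3 with $\hat M=M_0$. If the sample size is a large multiple of $q+(d/\kappa)^{2/3}$, then $m\ge\max\{2q,(d/\kappa)^{2/3}\}$.

In the notation of (4), let $D=\sum_jU_jU_j^{\mathrm T}$, summed over the columns of $U$ that belong to non-normal sources. The sum of $B_{jj}$ over these sources is

$$\operatorname{tr}(D\hat C^{-1})\ge\frac{(\operatorname{tr}D)^2}{\operatorname{tr}(D\hat C)}\gtrsim\operatorname{tr}D\ge m-q\ge m/2,$$

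by Cauchy–Schwarz and Markov's inequality. Hence, with probability at least $1-2\alpha/3$, we have $\sqrt n\,|\mathrm Eh|/|B|^2\gtrsim\kappa m\sqrt n/d$. This is large, and the power statement follows as before.

For the lower bound, take $\lambda_j=j^{-2}$, so that $r_m\asymp m$ and $N\asymp(d/\kappa)^{2/3}$. The preceding proof applies unchanged when $q$ of the sources are normal. It shows that order $(d/\kappa)^{2/3}$ observations are necessary.

Finally, suppose that $n\le q$. List the normal sources first and take

$$A=\begin{pmatrix}I_q&0\\G&\epsilon I\end{pmatrix},$$

where $G$ is now a $(d-q)\times q$ standard normal matrix. The data are $(\mathbf Z_1,\ \mathbf Z_1G^{\mathrm T}+\epsilon\mathbf Z_2)$. The matrix $\mathbf Z_1$ has rank $n$ almost surely, so $\mathbf Z_1G^{\mathrm T}$ has a density given $\mathbf Z_1$. As $\epsilon\to0$, the law of the data converges in total variation to a limit that does not involve $\mathbf Z_2$. So more than $q$ observations are also necessary. ■

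## 5. DISCUSSION

We have shown that the principal components govern the detection of non-normal sources through a single quantity, the clipped rank. A sample cannot be fully whitened when $n<d$, but it can be whitened partially, and the resulting kurtosis test is optimal in order. Below the threshold, Theorem 4.1 limits every procedure, including white noise analysis at any bandwidth and projection pursuit with any index.

The simplex phenomenon is therefore a cost of affine invariance. The testing problem is invariant under the full linear group, but that group is not amenable, so the Hunt–Stein theorem does not apply. James & Stein (1961) used this freedom to improve on invariant covariance estimators. Here it makes the difference between no power and power near one, for continuous sources of fixed kurtosis and $d^{2/3}\ll n\le d$.

Our results have limits. The constants are not sharp, and the lower bound concerns the class $\mathcal S(\lambda)$ rather than one exact spectrum. When $N$ is below order $\log d$, only the upper bound is proved. We have also required kurtoses of a common sign, since opposite signs can cancel in (3). It would be of interest to find the exact power curve at the threshold, and to extend the theory to dependent non-normal components.
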